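# The Pareto frontier between covariate balance and robustness for continuous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment should balance the observed covariates and keep the worst-case variance of its estimator small. We determine the asymptotically exact trade-off between these aims, over all designs with equal group sizes, for a fixed number of continuous covariates. On an explicit, exponentially small scale of imbalance, the Pareto frontier converges to a curve that depends only on the number of covariates. It is attained by a design in closed form. Rerandomization is optimal under a hard cap on imbalance, but not under a constraint on expected imbalance. We also solve the minimum free energy design of Chen and Yu on this scale, and show that it lies strictly off the frontier. The proofs compare the best-balanced allocations with a Poisson sample, accurately enough to locate the edge of the spectrum and to construct a dual certificate that applies to every design.

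## 1 Introduction

An experimenter who observes covariates before assigning treatment faces two sources of error. Chance imbalance in the covariates can be reduced by restricting the allocations. The restriction, however, exposes the estimator to whatever the covariates fail to explain. How far to go is the subject of a long debate between optimal and randomized designs (Kallus, 2018, 2021; Johansson et al., 2021; Kapelner et al., 2021).

One line of work studies rerandomization (ReM), which draws uniformly from the allocations whose imbalance is below a threshold (Morgan and Rubin, 2012). Li et al. (2018) derived its limit law for a fixed threshold and advised against very small thresholds. Wang and Li (2022) allowed the acceptance probability to vanish more slowly than a Berry–Esseen error.

A second line makes the trade-off explicit, measuring robustness by the largest eigenvalue $\rho$ of the assignment covariance. For fixed $\rho>1$ and a fixed number of covariates, the Gram–Schmidt Walk guarantees an expected Mahalanobis imbalance of the order of the largest leverage (Harshaw et al., 2024). Guo et al. (2026) obtain such guarantees from an Ising model. Kallus (2021) lists the best allocations and weights them by a semidefinite program. Chen and Yu (2026) propose the minimum free energy randomized design (MFER), which trades imbalance against an allocation entropy and an angular entropy. Their simulations suggest that it comes closer to the Pareto frontier than its competitors.

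To our knowledge, the frontier itself has not been determined. It lies far below the guarantees above, because continuous covariates can be balanced to exponential accuracy (Karmarkar et al., 1986; Turner et al., 2020). Results on number partitioning describe any *fixed* number of best allocations (Borgs et al., 2001, 2009; Bauke et al., 2004; Bovier and Kurkova, 2007). But a design for $n$ units with bounded $\rho$ must use of order $n$ allocations, and its risk depends on their joint geometry.

**Our contributions.** First, we compute the limiting imbalance and worst-case variance of designs that weight the best allocations by a decreasing function of imbalance (Theorem 1). Second, we find the frontier over *all* designs, together with a design that attains it (Theorem 2). The lower bound allows the probabilities to depend on the covariates in any way. Third, we obtain the limiting allocation probabilities, entropies and free energy of MFER (Theorem 3). Another design improves on it in both balance and robustness.

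The results are limits for independent continuous covariates of fixed dimension. They describe what a design can achieve, and we do not claim a polynomial-time sampler. All proofs are in the Supplement.

## 2 Problem setups

### 2.1 Potential outcomes and design-based inference

Let $n$ be even. An allocation is a vector in $\mathcal Z=\{z\in\{\pm1\}^n:\sum_i z_i=0\}$, with $z_i=1$ for treatment. Let $y$ be the centred vector with entries $\{Y_i(1)+Y_i(0)\}/2$. The difference in means estimates the average treatment effect with error $2z^\top y/n$.

A design $\pi$ is a distribution on $\mathcal Z$ that may depend on the covariates. Its mean squared error is $4y^\top\Sigma_\pi y/n^2$, where $\Sigma_\pi=\mathrm E_\pi zz^\top$. The worst case over outcomes is therefore governed by
$$\rho(\pi)=\lambda_{\max}(\Sigma_\pi).$$
Complete randomization has $\rho=n/(n-1)$, and a single partition has $\rho=n$.

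Attaching a random sign to $z$ makes the estimator unbiased. It changes neither $\Sigma_\pi$ nor the imbalance, and cannot lower the entropy. We thus identify a design with probabilities $(\pi_z)$ on $\Omega=\{z\in\mathcal Z:z_1=1\}$, followed by a random sign. Put $K=|\Omega|=\frac12\binom n{n/2}$.

### 2.2 Covariate balancing

Let $X$ be the $n\times p$ covariate matrix, with rows $x_i^\top$ and sample covariance $S_X$. The Mahalanobis imbalance is
$$\mathcal D(z)=z^\top X(nS_X)^{-1}X^\top z.$$
The following assumption is in force throughout.

**Assumption.** The dimension $p$ is fixed. The $x_i$ are i.i.d. with finite second moments and a bounded density $f$. For some $\vartheta\in(0,1]$ and all $h$, we have $\int|f(x+h)-f(x)|\,dx\le C|h|^\vartheta$.

This covers normal, uniform and log-normal covariates, and $t$ covariates with more than two degrees of freedom. Limits of random quantities are in probability over $X$, as $n\to\infty$.

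Our object is the frontier
$$B_n(\rho)=\min\{\mathrm E_\pi\mathcal D:\ \rho(\pi)\le\rho\}.$$
Its scale turns out to be
$$d_n=2\{\Gamma(1+p/2)\,n/K\}^{2/p},$$
which is of order $n^{3/p}4^{-n/p}$. We write $\beta=2/p$ and $t(z)=\{\mathcal D(z)/d_n\}^{p/2}$. As the proofs show, about $nt$ allocations in $\Omega$ have $t(z)\le t$.

## 3 Optimal randomization design

### 3.1 Designs that weight allocations by their imbalance

**Definition.** A *profile* is a bounded, nonincreasing, right-continuous function $w\ge0$ on $[0,\infty)$ with $0<\int w<\infty$. It is *normalized* if $\int w=1$. Its design $\pi_w$ has probabilities proportional to $w(t(z))$. Define
$$b(w)=\int t^\beta w(t)\,dt,\qquad U_w(\phi)=\frac1\phi+\int\frac{w(t)}{1-\phi w(t)}\,dt,\qquad \Lambda(w)=\inf_{0<\phi<1/w(0)}U_w(\phi).$$

**Theorem 1.** *If $w$ is a normalized profile with bounded support, then $\mathrm E_{\pi_w}\mathcal D/d_n\to b(w)$ and $\rho(\pi_w)\to\Lambda(w)$.*

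The function $\Lambda$ is the classical formula for the upper spectral edge of a weighted sample covariance matrix of *independent* vectors (Marchenko and Pastur, 1967; Silverstein and Choi, 1995). The best allocations are not independent. They are determined by $X$, and all lie exponentially close to the orthogonal complement of its columns. Theorem 1 says that this dependence does not move the edge.

ReM with threshold $\alpha^\beta d_n$ corresponds to $w=\alpha^{-1}1_{[0,\alpha)}$, so
$$\mathrm E\mathcal D/d_n\to\frac{\alpha^\beta}{1+\beta},\qquad\rho\to(1+\alpha^{-1/2})^2.\tag{1}$$

### 3.2 The Pareto frontier

For $s>0$, let $g_s(x)=\{1+s(1-x^\beta)_+\}^{1/2}$, and define
$$\frac1{\alpha_s}=\int_0^1(g_s-1)^2dx,\qquad \rho_s=\frac{\int_0^1g_s(g_s-1)\,dx}{\int_0^1(1-1/g_s)\,dx},\qquad\kappa_s=\frac{s}{\alpha_s^{\beta}},\qquad b_s=\frac{1+s-\rho_s}{\kappa_s}.$$
Let $w_s$ be the normalized profile proportional to $1-1/g_s(t/\alpha_s)$. Its design is
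$$\pi_s(z)\ \propto\ 1-\Big\{1+s\Big(1-\frac{\mathcal D(z)}{\alpha_s^\beta d_n}\Big)_+\Big\}^{-1/2}.\tag{2}$$

**Theorem 2.** *The map $s\mapsto\rho_s$ is an increasing bijection from $(0,\infty)$ onto $(1,\infty)$. For every $s>0$, the following results hold.*

1. *The design (2) satisfies $\mathrm E_{\pi_s}\mathcal D/d_n\to b_s$ and $\rho(\pi_s)\to\rho_s$.*
2. *Over all designs,*
$$\min_\pi\{\rho(\pi)+\kappa_s\mathrm E_\pi\mathcal D/d_n\}\to1+s,\qquad B_n(\rho_s)/d_n\to b_s.$$
3. *Every normalized profile $w\ne w_s$ has $\Lambda(w)+\kappa_sb(w)>1+s$.*
4. *For every $\alpha>0$, the minimum of $\rho(\pi)$ over all designs supported on $\{\mathcal D\le\alpha^\beta d_n\}$ converges to $(1+\alpha^{-1/2})^2$.*

Part 2 locates the whole conflict between balance and robustness at the scale $d_n$. Expected imbalance $o(d_n)$ forces $\rho\to\infty$. Any budget of larger order than $d_n$ is compatible with $\rho\to1$. Between these extremes, the frontier does not depend on the covariate distribution.

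Parts 3 and 4 settle the standing of ReM. Under a hard cap on imbalance, no reweighting of the accepted allocations improves on the uniform distribution to first order. Under a constraint on expected imbalance, ReM is strictly suboptimal.

The lower bounds come from a dual certificate. We construct a positive semidefinite matrix $Q$ of trace one such that, up to a vanishing error,
$$z^\top Qz\ge1+s-\kappa_s\mathcal D(z)/d_n\quad\text{for every allocation }z.$$
It is the normalized square of the resolvent of $\Sigma_{\pi_s}$, evaluated just beyond the edge of the spectrum.

## 4 The minimum free energy design

Under stringent balance, the criterion of Chen and Yu (2026, Section 4.1) is
$$F(\pi)=\mathrm E_\pi\mathcal D-T_1\sum_{l=1}^{n-p-1}\log\lambda_l(\Sigma_\pi/n)-T_2H(\pi).$$
Here $H$ is the Shannon entropy on $\mathcal Z$, the eigenvalues are in decreasing order, and the sum is their surrogate for angular entropy.

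All three terms compete when $T_1=\tau_1d_n/n$ and $T_2=\tau_2d_n$. Fix $\tau_1\ge0$ and $\tau_2>0$. Up to an additive constant, $F/d_n$ equals
$$\bar F(\pi)=\mathrm E_\pi\mathcal D/d_n-\tau_1A(\Sigma_\pi)+\tau_2\{\log(2n)-H(\pi)\},\qquad A(\Sigma)=\frac1n\sum_{l=1}^{n-p-1}\log\lambda_l(\Sigma).$$

**Theorem 3.** *There are constants $m>0$, $c_*\in\mathbb R$ and a positive normalized profile $w_*$ such that*
$$t^\beta+\tau_2\log w_*(t)-\frac{\tau_1m}{1+mw_*(t)}=c_*,\qquad\int\frac{mw_*}{1+mw_*}\,dt=1.\tag{3}$$
*Put $A_*=\int\log(1+mw_*)\,dt-\log m-1$. Let $\pi$ be MFER, or any design with $\bar F(\pi)\le\min\bar F+o_P(1)$. The following results hold.*

1. *$\min\bar F\to b(w_*)-\tau_1A_*+\tau_2\int w_*\log w_*$.*
2. *The total variation distance between $\pi$ and $\pi_{w_*}$ tends to zero. Moreover $\mathrm E_\pi\mathcal D/d_n\to b(w_*)$ and $H(\pi)-\log(2n)\to-\int w_*\log w_*$. If $\tau_1>0$, then $A(\Sigma_\pi)\to A_*$.*
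3. *$\rho(\pi)\ge\Lambda(w_*)-o_P(1)$, with asymptotic equality for some such designs.*
4. *For some $s$, both $b_s<b(w_*)$ and $\rho_s<\Lambda(w_*)$.*

The self-consistent equation of Chen and Yu has exponentially many unknowns. Equation (3) reduces it to two scalars. Part 4 shows that, at any such temperatures, a design of the form (2) is both better balanced and more robust than MFER. For the exact minimizer of $F$ we prove only the lower bound in part 3, which is all that this comparison needs.

## 5 Numerical illustration

For $p=2$ the integrals are elementary. With $q=\sqrt{1+s}$, one finds $\rho_s=(3q^2+2q+1)/6$ and $b_s=(q-1)^{-2}$. Hence
$$\frac{B_n(\rho)}{d_n}\to\frac9{(\sqrt{18\rho-2}-4)^2}.$$
By (1), ReM needs expected imbalance $d_n/\{2(\sqrt\rho-1)^2\}$ to reach the same $\rho$. The table evaluates these two limits in units of $d_n$.

| $\rho$ | 1.1 | 1.5 | 2 | 4 |
|---|---|---|---|---|
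| Frontier | 187.6 | 9.00 | 2.68 | 0.472 |
| ReM | 209.9 | 9.90 | 2.91 | 0.500 |

The ratio tends to $9/8$ as $\rho\downarrow1$. With two covariates, ReM is suboptimal but its loss is modest.

# Supplement: proofs

Constants $c,C>0$ may depend on $p$, $f$ and fixed parameters, but not on $n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## S.1 Reductions

By affine invariance, assume that $x_i$ has mean zero and identity covariance. Put $\delta=(nd_n)^{1/2}$ and $t_z=(|X^\top z|/\delta)^p$. Since $S_X\to I$,
$$t(z)=\{1+o_P(1)\}\,t_z\quad\text{uniformly in }z.\tag{S1}$$
For $N>0$, the ball $\mathcal B=\{u\in\mathbb R^p:(|u|/\delta)^p\le N\}$ has volume
$$V=(2\pi n)^{p/2}\,nN/K.\tag{S2}$$

Let $\sigma=n^{-2-2/\vartheta}$. Adding independent $\mathcal N(0,\sigma^2I)$ noise to each row changes the law of $X$ by $O(n\sigma^\vartheta)=o(1)$ in total variation. We may therefore assume that
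$$X=X^0+\sigma G,$$
where $X^0$ has the original law and $G$ is an independent standard Gaussian matrix. The rows of $X$ still have density at most $\|f\|_\infty$.

The characteristic function $\chi$ of $f$ is square integrable. It satisfies $|\chi(\omega)|\le e^{-c|\omega|^2}$ near zero, and $|\chi|$ is bounded away from one elsewhere. Thus $X^\top z$ has density at most $(2\pi)^{-p}\int|\chi|^n\le Cn^{-p/2}$. By (S2),
$$\mathrm E\,\frac1n\sum_{z\in\Omega}g(t_z)\le C\int_0^\infty g\quad\text{for every }g\ge0.\tag{S3}$$

For $\xi=(\theta,\omega)\in[-\pi/2,\pi/2]\times\mathbb R^p$, write $a_i(\xi)=\theta+\omega^\top x_i$.

**Lemma S1.** *There are $c_0,c_1>0$ such that the following holds with probability at least $1-e^{-cn}$. For every $\xi$ with $|\omega|\le e^{c_0n}$, at least $3n/4$ indices satisfy $|\sin a_i(\xi)|\ge c_1\min(1,|\xi|)$.*

*Proof.* Choose $r_0\ge1$ with $\Pr(|x_i|>r_0)\le1/20$, and let $r=1/(1+r_0)$. For small $c_2>0$ and all $|\xi|\ge r$,
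$$\Pr\{|x_i|\le r_0,\ |\sin a_i(\xi)|\le2c_2\}\le1/20.$$
Indeed, if $|\omega|\le r^2/4$, then $a_i$ stays at distance $r/2$ from $\pi\mathbb Z$ and the event is empty. Otherwise the event confines $x_i$ to $O(1+|\omega|)$ slabs of width $O(c_2/|\omega|)$ within a fixed ball. These have total volume $O(c_2)$.

Apply Hoeffding's inequality on a net of mesh $c_2r$, which has at most $Ce^{pc_0n}$ points. For small $c_0$, with probability $1-e^{-cn}$, every $\xi$ in the stated range with $|\xi|\ge r$ has $3n/4$ indices with $|x_i|\le r_0$ and $|\sin a_i|\ge c_2$.

If $0<|\xi|<r$, use the indices belonging to $\xi'=r\xi/|\xi|$. They satisfy $c_2\le|a_i(\xi')|\le1$, so $|\sin a_i(\xi)|\ge|a_i(\xi)|/2\ge c_2|\xi|/2$. ∎

Let $\mathcal E_1$ be the event that this conclusion holds and $\|G\|_F\le n$. Then $\Pr(\mathcal E_1^c)\le e^{-cn}$.

Let $\mathcal E_0$ be the event that the sample mean of the $x_i^0$, the matrix $X^{0\top}X^0/n-I$ and $\max_i|x_i^0|/\sqrt n$ all have size at most $\epsilon_n$. We let $\epsilon_n\to0$ so slowly that $\Pr(\mathcal E_0)\to1$. On $\mathcal E=\mathcal E_0\cap\mathcal E_1$, the same three quantities for $X$ are $o(1)$.

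Let $P$ be the projection onto the span of $\mathbf 1$ and the columns of $X$. On $\mathcal E$, we have $|Pz|^2\le2|X^\top z|^2/n$ for $z\in\mathcal Z$.

## S.2 Allocations in a wider window

Set $\eta=e^{-\sqrt n}$, which is far larger than $\delta$. Fix a smooth even probability density $\psi$ supported in the unit ball of $\mathbb R^p$, and put $\psi_\eta=\eta^{-p}\psi(\cdot/\eta)$. Define a measure on $\mathcal Z$ by
$$\nu(z)=(2\pi n)^{p/2}\psi_\eta(X^\top z)/|\mathcal Z|.$$

**Lemma S2.** *Uniformly on $\mathcal E$:*

1. *$\nu(\mathcal Z)\to1$;*
2. *$\sum_z\nu(z)e^{y^\top z}\le Ce^{|y|^2/2}$ for all $y\in\mathbb R^n$;*
3. *$\|\sum_z\nu(z)zz^\top-(I-P)\|\to0$.*

*Proof.* For an even integer $j$, $1\{j=0\}=\pi^{-1}\int_{-\pi/2}^{\pi/2}e^{\mathrm i\theta j}d\theta$. Fourier inversion and Stirling's formula therefore give, for complex $y$,
$$\sum_z\nu(z)e^{y^\top z}=\{1+o(1)\}\Big(\frac n{2\pi}\Big)^{(p+1)/2}\int\hat\psi(\eta\omega)\prod_i\cosh(y_i+\mathrm ia_i)\,d\xi.\tag{S4}$$
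The prefactor does not depend on $y$. We have $|\hat\psi|\le\hat\psi(0)=1$ and
$$\int|\hat\psi(\eta\omega)|\,d\omega\le C\eta^{-p},\qquad\int_{|\omega|>e^{c_0n}}|\hat\psi(\eta\omega)|\,d\omega\le C\eta^{-p-1}e^{-c_0n}.\tag{S5}$$

*Part 2.* For real $y_i$, $|\cosh(y_i+\mathrm ia_i)|^2=\cosh^2y_i-\sin^2a_i$. The product in (S4) is thus always at most $e^{|y|^2/2}$ in modulus.

If more than half of the $|y_i|$ exceed one, the product is at most $e^{|y|^2/2-cn}$, and (S5) suffices. Otherwise, Lemma S1 bounds it by $\exp\{|y|^2/2-cn\min(1,|\xi|^2)\}$ whenever $|\omega|\le e^{c_0n}$. Integrating and using (S5) proves the claim.

*Parts 1 and 3.* Replace $y$ by $\mathrm iy$, where $y$ is real, $Py=0$ and $|y|$ is bounded. The product becomes $\prod_i\cos(y_i+a_i)$. Since $\sin^2a_i\le2\sin^2(y_i+a_i)+2y_i^2$, its modulus is at most $C\exp\{-cn\min(1,|\xi|^2)\}$ for $|\omega|\le e^{c_0n}$. By (S5), only $\xi=\zeta/\sqrt n$ with bounded $\zeta$ contributes in the limit.

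For such $\xi$, we have $y^\top a=0$, $|a|^2=|\zeta|^2+o(1)$ and $\max_i|a_i|\le\epsilon$, where $\epsilon=o(1)$. There are $O(\epsilon^{-1/2})$ indices with $|y_i|>\epsilon^{1/4}$, and the sum of $|a_i|$ over them is $o(1)$. On the remaining indices, expand $\log\cos$ to second order. This gives
$$\prod_i\cos(y_i+a_i)=e^{-|\zeta|^2/2}\prod_i\cos y_i+o(1).$$
Hence $\sum_z\nu(z)e^{\mathrm iy^\top z}=\prod_i\cos y_i+o(1)$, uniformly in such $y$. Taking $y=0$ proves part 1.

Along any sequence of unit vectors $y$ with $Py=0$, the law of $y^\top z$ under $\nu$ therefore has the same subsequential limits as its law under independent signs. Both families are uniformly sub-Gaussian, by part 2. So the second moment tends to one. Finally, $|Pz|\le\eta$ on the support of $\nu$, and part 3 follows. ∎

We say that an event holds *with overwhelming probability* (w.o.p.) if its conditional failure probability given $X$ is at most $e^{-n^c}$, uniformly on $\mathcal E$.

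Let $z$ be drawn from the normalized measure $\nu$, and let $B\succeq0$ be fixed. Linearizing with a Gaussian vector, as in Hsu et al. (2012), part 2 gives
$$\mathrm Ee^{\lambda z^\top Bz}\le C\det(I-2\lambda B)^{-1/2}\le Ce^{\lambda\operatorname{tr}B+2\lambda^2\|B\|_F^2}\qquad(0\le\lambda\|B\|\le1/4).$$
Taking $\lambda=1/(4\|B\|_F)$ shows that, w.o.p.,
$$z^\top Bz\le\operatorname{tr}B+n^{1/12}\|B\|_F.\tag{S6}$$
For symmetric $B$, apply (S6) to $\|B\|I\pm B$ and use $|z|^2=n$. Then, w.o.p.,
$$|z^\top Bz-\operatorname{tr}B|\le n^{2/3}\|B\|.\tag{S7}$$

## S.3 Comparison with a Poisson sample

Fix $N$, and let
$$\Pi=\{(z,X^\top z):z\in\Omega,\ X^\top z\in\mathcal B\}.$$
Given $X$, let $\Pi'$ be a Poisson process on $\Omega\times\mathcal B$ with intensity $\psi_\eta(X^\top z)\,du$ at $(z,u)$. In either process, the *mark* of a point $(z,u)$ is $(|u|/\delta)^p$.

By (S2), the number of points of $\Pi'$ has mean $nN\nu(\mathcal Z)$. Its allocations are i.i.d. from the normalized $\nu$, up to a sign that will not matter. Its marks are uniform on $[0,N]$, independently of each other and of the allocations.

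Write $L_n$ for any factor of the form $\exp(\log^Cn)$.

**Lemma S3.** *Let $k\le\log^3n$, and let $h$ be a measurable function on $(\Omega\times\mathcal B)^k$ with $|h|\le1$. Uniformly in $h$ and $X^0$,*
$$\Big|\mathrm E\Big(\sum_{\Pi^k}h\,\Big|\,X^0\Big)-\mathrm E\Big(\sum_{(\Pi')^k}h\,\Big|\,X^0\Big)\Big|\le\eta L_n.$$

*Proof.* There are at most $k^k$ patterns of coincidence among the arguments. It therefore suffices to treat sums over $j\le k$ distinct points. Let $Z$ be the $j\times n$ matrix of their allocations. By (S2), $(2^nV)^j\le L_n$.

*Independent rows.* Here $Z$ has a $j\times j$ submatrix with determinant at least one in modulus and norm at most $j$. So its least singular value is at least $j^{-j}$.

Given $X^0$, the array $ZX$ is Gaussian with covariance $\sigma^2ZZ^\top\otimes I_p$. Its density $q_Z$ and the gradient of $q_Z$ are therefore bounded by $L_n$. The contributions of $Z$ to the two expectations are
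$$\int_{\mathcal B^j}h(Z,u)q_Z(u)\,du\qquad\text{and}\qquad\int_{\mathcal B^j}h(Z,u)\,du\int q_Z(u')\prod_{i=1}^j\psi_\eta(u_i')\,du'.$$
Every argument of $q_Z$ that occurs has norm at most $j\eta$. The difference is thus at most $V^j\eta L_n$. Summing over at most $2^{nj}$ matrices gives $\eta L_n$.

*Rank $\ell<j$, for $\Pi'$.* An $\ell$-dimensional subspace contains at most $2^\ell$ sign vectors, so there are at most $2^{n\ell}L_n$ such matrices. Use the density bound for $\ell$ independent rows, and $\psi_\eta\le C\eta^{-p}$ for the other rows. The total contribution is at most
$$L_n(2^nV)^\ell(CV\eta^{-p})^{j-\ell}\le L_ne^{-n/2}.$$

*Rank $\ell<j$, for $\Pi$.* The rows are now distinct elements of $\Omega$, so no two are proportional. Some row is a combination of $\ell$ independent rows, with a coefficient vector $a$ having at least two nonzero entries. We count such matrices as in Odlyzko (1988).

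The vector $a$ solves a nonsingular $\ell\times\ell$ system whose coefficients and right side are signs. There are at most $2^{\ell^2+\ell}$ possibilities for it. Every column $e$ of the $\ell$ independent rows satisfies $a^\top e=\pm1$. At most three quarters of all sign vectors $e$ do so, because varying two coordinates with nonzero coefficients produces at least three distinct values.

There are thus at most $2^{n\ell}(3/4)^nL_n$ matrices. Each contributes at most $V^\ell L_n$, and the total is at most $(3/4)^nL_n$. ∎

Call a statistic *polynomial* if it is a sum, over $0\le k\le\log^3n$, of sums over $k$-tuples of points of nonrandom functions bounded by $L_n$.

**Lemma S4.** *Let $S\ge0$ be a polynomial statistic, and let $s_n\ge0$. If $S(\Pi')\le s_n$ w.o.p., then $\mathrm E\{S(\Pi)1_{\mathcal E_0}\}\le s_n+o(1)$.*

*Proof.* On $\mathcal E$, the process $\Pi'$ has $O(n)$ points on average, so $\mathrm E\{S(\Pi')^2\mid X\}\le L_n$. The Cauchy–Schwarz inequality gives $\mathrm E\{S(\Pi')\mid X\}\le s_n+o(1)$ there.

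For every $X$, the mean number of points is at most $CKV\eta^{-p}\le e^{2p\sqrt n}$. Hence $\mathcal E_1^c$ contributes at most $e^{-cn}e^{C\sqrt n\log^3n}L_n=o(1)$. Since $\mathcal E_0$ depends only on $X^0$, Lemma S3 completes the proof. ∎

## S.4 The spectrum of the best allocations

Let $w$ be a profile vanishing beyond $N$, and write $U=U_w$ and $\Lambda=\Lambda(w)$. The function $U$ is strictly convex on $(0,1/w(0))$. It therefore decreases strictly to $\Lambda$ on an interval $(0,\phi_*)$, with $\phi_*\le1/w(0)$. Define
$$M=M(w)=\frac1n\sum_{z\in\Omega}w(t_z)zz^\top.$$

**Proposition S1.**

(a) *For bounded measurable $g$, $n^{-1}\sum_{t_z\le N}g(t_z)\to\int_0^Ng$.*

(b) *$\lambda_{\max}(M)\le\Lambda+o_P(1)$.*

(c) *Suppose that $0<\phi<\phi_*$, or that $\phi<0$ and $U(\phi)<0$. Let $R=\{U(\phi)I-M\}^{-1}$. Then $n^{-1}\operatorname{tr}R\to\phi$. Moreover, uniformly over $z$ with $t_z\le N$,*
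$$\frac{z^\top Rz}n=\frac\phi{1-\phi w(t_z)}+o_P(1),\qquad\frac{z^\top R^2z}{\operatorname{tr}R^2}=\frac1{\{1-\phi w(t_z)\}^2}+o_P(1).$$

(d) *For a sufficiently large constant $N_0$, with probability tending to one, $M(1_{[0,N_0)})$ has exactly $p+1$ eigenvalues at most $N_0/2$.*

*Proof.* We first prove (a)–(c) w.o.p. for $\Pi'$, with any fixed error $\varepsilon>0$, and then transfer them to $\Pi$. Part (a) for $\Pi'$ is Poisson concentration. Condition on the number of points and on their marks. The allocations $z_1,z_2,\dots$ are then i.i.d., and we write $w_j$ for their weights.

*Step 1: the upper edge.* We use the barrier method of Batson et al. (2012), with random shifts as in Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018).

Fix $0<\phi<1/w(0)$. Add the matrices $w_jz_jz_j^\top/n$ one at a time, and let $M_0$ denote the current sum. We maintain a number $u>\lambda_{\max}(M_0)$ such that the trace of $R_0=(uI-M_0)^{-1}$ never increases. Initially $u=1/\phi$ and $\operatorname{tr}R_0=\phi n$.

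Before each addition, if $\|R_0\|>n^{2/3}$, increase $u$ by $n^{-2/3}$. This lowers the trace by at least $n^{2/3}/2$. It can therefore happen only $O(n^{1/3})$ times, and raises $u$ by $o(1)$ in total. Afterwards,
$$\|R_0\|\le n^{2/3},\qquad\|R_0\|_F^2\le\phi n^{5/3}.$$

Now add the $j$th matrix and increase $u$ by
$$\Delta_j=(1+\varepsilon)\frac{w_j}{1-\phi w_j}\cdot\frac{z_j^\top R_0^2z_j}{n\operatorname{tr}R_0^2}.$$
By (S6), w.o.p. $z_j^\top R_0z_j/n\le\phi+o(1)$ and $\Delta_j=O(n^{-11/12})$. In particular $\Delta_j\|R_0\|=o(1)$.

Let $R_1=\{(u+\Delta_j)I-M_0\}^{-1}$. Then $\operatorname{tr}R_0-\operatorname{tr}R_1\ge\{1-o(1)\}\Delta_j\operatorname{tr}R_0^2$. Since $w_jz_j^\top R_1z_j/n<1$, the new barrier lies above the new spectrum. By the Sherman–Morrison formula, the addition raises the trace by
$$\frac{w_jz_j^\top R_1^2z_j/n}{1-w_jz_j^\top R_1z_j/n}\le\frac{1+o(1)}{1+\varepsilon}\,\Delta_j\operatorname{tr}R_0^2.$$
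So the trace has not increased overall.

Lemma S2(3) bounds the conditional mean of $\Delta_j$ by $(1+2\varepsilon)w_j/\{n(1-\phi w_j)\}$. Apply Azuma's inequality to the $O(n)$ shifts, truncated at $n^{-9/10}$ and stopped at the first failure of (S6). Use (a) for the sum of the means. After renaming $\varepsilon$, we obtain w.o.p.
$$\lambda_{\max}(M)<U(\phi)+\varepsilon,\qquad\operatorname{tr}[\{U(\phi)+\varepsilon\}I-M]^{-1}\le\phi n.\tag{S8}$$
This proves (b) for $\Pi'$.

*Step 2: the resolvent.* Let $u=U(\phi)$ be as in (c), and put $\mu=n^{-1}\operatorname{tr}R$. If $\phi>0$, apply (S8) at some $\phi'\in(\phi,\phi_*)$. This gives $\|R\|\le C$ and $c\le\mu\le\phi'$. If $\phi<0$, then $\|R\|\le C$ and $-C\le\mu\le-c$. In both cases $1-\mu w\ge c$ and $\operatorname{tr}R^2\ge cn$.

Let $R_{(j)}$ be the resolvent with the $j$th point removed. Its norm is also bounded. The matrices $R-R_{(j)}$ and $R^2-R_{(j)}^2$ have rank at most two, so their traces are $O(1)$. Moreover,
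$$Rz_j=\frac{R_{(j)}z_j}{1-w_jz_j^\top R_{(j)}z_j/n}.$$
Applying (S7) to $R_{(j)}$ and $R_{(j)}^2$ gives the two formulas in (c), simultaneously for all $j$, with $\mu$ in place of $\phi$.

Take the trace of $(uI-M)R=I$ and use (a) on a finite grid of values of $\mu$. We find
$$u\mu=1+\int\frac{\mu w}{1-\mu w}\,dt+o(1).$$
If $\phi>0$, strict monotonicity of $U$ on $(0,\phi']$ gives $\mu=\phi+o(1)$. If $\phi<0$, the equation reads
$$|u||\mu|+\int\frac{|\mu|w}{1+|\mu|w}\,dt=1+o(1).$$
Its left side is strictly increasing in $|\mu|$, so the same conclusion follows.

*Step 3: transfer.* Let $k=\lceil\log^2n\rceil$. For a fixed polynomial $q$, both $n^{-1}\operatorname{tr}q(M)$ and $z^\top q(M)z/n$ expand into sums over tuples of points, of bounded length. The summands are products of weights and of inner products $z^\top z'/n$, so they are bounded. All statistics used below are therefore polynomial.

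For (b), apply Lemma S4 to $S=\operatorname{tr}\{M/(\Lambda+2\varepsilon)\}^{k}$. It is $o(1)$ w.o.p. for $\Pi'$, hence $o_P(1)$ for $\Pi$. For (a), use the $2k$th power of the error divided by $2\varepsilon$.

For (c), choose $\Lambda'>\Lambda$ with $u\notin[0,\Lambda']$. By (b), the spectrum lies in $[0,\Lambda']$ for both processes. Choose $q$ uniformly close to $x\mapsto1/(u-x)$ on this interval. Consider the three errors
$$\frac{\operatorname{tr}q(M)}n-\phi,\qquad\frac{z^\top q(M)z}n-\frac\phi{1-\phi w(t_z)},\qquad\frac{z^\top q(M)^2z}n-\frac{\operatorname{tr}q(M)^2}{n\{1-\phi w(t_z)\}^2}.$$
For $\Pi'$ they are at most $\varepsilon$ in modulus w.o.p. Divide each by $2\varepsilon$, raise it to the power $2k$, and sum the last two over the points. By Lemma S4, all these errors are at most $2\varepsilon$ for $\Pi$ with probability tending to one. This proves (c).

*Step 4: part (d).* Take $N=N_0$ and $\bar M=M(1_{[0,N_0)})/N_0$. We use the following standard bound (Vershynin, 2012, Remark 5.40). The empirical second moment matrix of $J\ge n$ i.i.d. vectors in $\mathbb R^n$ with bounded sub-Gaussian norm is within $C\sqrt{n/J}$ of its mean, with probability $1-2e^{-cn}$.

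For $\Pi'$ and large $N_0$, Lemma S2 then gives $\|\bar M-(I-P)\|\le1/4$ w.o.p. Also $\operatorname{tr}(P\bar M)\le\eta$. So $p+1$ eigenvalues are at most $\eta$, and the others lie in $[3/4,5/4]$.

By the Weierstrass theorem, there is a polynomial $q(x)=1+xq_1(x)$ with $q_1\ge0$ on $[0,1/2]$ and $|q|\le1/2$ on $[3/4,5/4]$. The statistic $S=\operatorname{tr}q(\bar M)^{2k}$ is at most $p+1+o(1)$ w.o.p. for $\Pi'$. By Lemma S4, $\mathrm E\{S(\Pi)1_{\mathcal E_0}\}\le p+1+o(1)$.

Now $S(\Pi)$ is at least the number of eigenvalues of $\bar M$ in $[0,1/2]$. That number is at least $p+1$ with probability tending to one, because $\operatorname{tr}(P\bar M)\to0$. It must therefore equal $p+1$ with probability tending to one. ∎

**Corollary S1 (dual certificate).** *Suppose that $\phi_*<1/w(0)$, and let $\gamma=(1-\phi_*w)^{-2}1_{[0,N]}$. Then $\int\gamma w=\Lambda(w)$. Uniformly over all designs,*
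$$\rho(\pi)\ge\sum_z\pi_z\gamma(t_z)-o_P(1).$$

*Proof.* The condition $U'(\phi_*)=0$ reads $\int w^2/(1-\phi_*w)^2=\phi_*^{-2}$. Hence
$$\int\gamma w=\int\frac w{1-\phi_*w}+\phi_*\int\frac{w^2}{(1-\phi_*w)^2}=U(\phi_*)=\Lambda(w).$$
For $0<\phi<\phi_*$, put $Q=R^2/\operatorname{tr}R^2$. This matrix is positive semidefinite with trace one and does not depend on $\pi$. Thus $\rho(\pi)\ge\operatorname{tr}(Q\Sigma_\pi)=\sum_z\pi_zz^\top Qz$. Discard the terms with $t_z>N$, apply Proposition S1(c), and let $\phi\uparrow\phi_*$. ∎

## S.5 Proofs of Theorems 1 and 2

We first record three properties of $\Lambda$.

- It is monotone and homogeneous of degree one. Dilating the argument of $w$ by a factor close to one changes $\Lambda(w)$ by a factor close to one.
- For $0<a<w(0)$, the profile $\min(w,a)$ is flat near zero. Its function $U$ diverges at the right endpoint, so Corollary S1 applies to it when the support is bounded. Also $\Lambda(\min(w,a))\ge\{a/w(0)\}\Lambda(w)$.
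- For any profile, $\Lambda(w1_{[0,N)})\to\Lambda(w)$ as $N\to\infty$. To see this when $w(N)>0$, evaluate $U_w$ at the smaller of $1/\{2w(N)\}$ and a near-minimizer for $w1_{[0,N)}$. This gives $\Lambda(w)\le\Lambda(w1_{[0,N)})+2w(N)+2\int_N^\infty w$.

*Proof of Theorem 1.* By (S1), with probability tending to one,
$$w((1+\varepsilon)t_z)\le w(t(z))\le w((1-\varepsilon)t_z)\quad\text{for all }z.$$
Proposition S1(a) gives the limit of the imbalance, and part (b) gives $\rho(\pi_w)\le\Lambda(w)+o_P(1)$.

Let $\gamma$ be the certificate for $\min(w,a)$. Then
$$\rho(\pi_w)\ge\int\gamma w-o_P(1)\ge\Lambda(\min(w,a))-o_P(1).$$
Let $a\uparrow w(0)$. ∎

*Proof of Theorem 2.* Write $g(t)=g_s(t/\alpha_s)$, $v_s=1-1/g$ and $\phi_s=\int v_s$, so that $v_s=\phi_sw_s$. By the definition of $\alpha_s$,
$$\int\Big(\frac{v_s}{1-v_s}\Big)^2dt=\int(g-1)^2dt=1.$$
Thus $U_{w_s}'(\phi_s)=0$, and $\phi_s<1/w_s(0)$. The certificate for $w_s$ is $g^21_{[0,N]}$, where
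$$g^2(t)=1+s-\kappa_st^\beta+\kappa_s(t^\beta-\alpha_s^\beta)_+.\tag{S9}$$
It follows that $\Lambda(w_s)=\int g^2w_s=\rho_s$. By (S9), the same integral equals $1+s-\kappa_sb(w_s)$, so $b(w_s)=b_s$. Theorem 1 now gives part 1.

For part 3, let $v=\phi w$. The inequality $(1-v)^{-1}+g^2(1-v)\ge2g$ is equivalent to
$$\frac v{1-v}\ge g^2v-(g-1)^2,$$
with equality only if $v=v_s$. Integrating and using (S9) gives
$$U_w(\phi)\ge\int g^2w\ge1+s-\kappa_sb(w).$$
The infimum defining $\Lambda(w)$ is attained once the endpoint $1/w(0)$ is included. Equality therefore forces $\phi w=v_s$ for some $\phi$, and hence $w=w_s$.

The constant $\alpha_s$ decreases strictly with $s$, and $\kappa_s$ increases strictly. For $s<s'$, apply part 3 at $s$ to $w_{s'}$ and at $s'$ to $w_s$. The two inequalities imply $b_{s'}<b_s$ and $\rho_{s'}>\rho_s$. Both functions are continuous. Since $1<\rho_s\le1+s$ and $\rho_s\ge1/\alpha_s\to\infty$ as $s\to\infty$, the range of $\rho_s$ is $(1,\infty)$.

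For part 2, choose $N\ge\alpha_s$ with $\kappa_sN^\beta\ge1+s$. Then $g^21_{[0,N]}\ge1+s-\kappa_st^\beta$ for all $t\ge0$. Corollary S1 yields
$$\rho(\pi)+\kappa_s\sum_z\pi_zt_z^\beta\ge1+s-o_P(1)$$
for all designs simultaneously. By (S1), we may replace the sum by $\mathrm E_\pi\mathcal D/d_n$. Together with part 1, this proves the first limit and the bound $B_n(\rho_s)/d_n\ge b_s-o_P(1)$. For the reverse bound, $\pi_{s'}$ is feasible with probability tending to one whenever $s'<s$. Let $s'\uparrow s$.

For part 4, ReM gives the upper bound by (1). The certificate for $w=1_{[0,\alpha')}/\alpha'$ equals $(1+\alpha'^{-1/2})^2$ on $[0,\alpha')$. Apply Corollary S1 with $\alpha'>\alpha$, use (S1), and let $\alpha'\downarrow\alpha$. ∎

## S.6 Proof of Theorem 3

*Step 1: a solution of (3).* Given $m>0$ and $c'\in\mathbb R$, define $v(t)>0$ by
$$\tau_2\log v+\tau_1m\frac v{1+v}=c'-t^\beta.$$
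This function is continuous, decreasing and at most $e^{(c'-t^\beta)/\tau_2}$. There is a unique $c'=c'(m)$ for which $\int v/(1+v)=1$, and it is continuous in $m$. We seek $m$ with $\int v=m$.

For $m\le1$, we have $\int v>m$. If $\tau_1=0$, then $\int v$ does not depend on $m$. If $\tau_1>0$, monotonicity gives $v(2)\le1$, so $c'\le2^\beta+\tau_1m/2$. For large $m$ this forces $v\le3$, whence $\int v\le4$.

In either case the intermediate value theorem supplies $m$, and $w_*=v/m$ solves (3). Multiplying the first equation in (3) by $w_*$ and integrating shows that the limit claimed in part 1 is
$$\Phi=c_*+\tau_1-\tau_1A_*.$$

*Step 2: the determinant.* Let $w_N=w_*1_{[0,N)}$ and $M=M(w_N)$. For $\varepsilon>0$, let $m_\varepsilon=m_{\varepsilon,N}>0$ solve
$$\varepsilon m_\varepsilon+\int\frac{m_\varepsilon w_N}{1+m_\varepsilon w_N}\,dt=1.$$
Proposition S1(c), with $\phi=-m_\varepsilon$, gives $n^{-1}\operatorname{tr}(M+\varepsilon I)^{-1}\to m_\varepsilon$. Consequently,
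$$\frac1n\log\det(M+\varepsilon I)\to A_{\varepsilon,N}:=\varepsilon m_\varepsilon-\log m_\varepsilon-1+\int\log(1+m_\varepsilon w_N)\,dt,\tag{S10}$$
which is a formula of the type in Verdú and Shamai (1999).

Indeed, the derivative in $\varepsilon$ of the left side is monotone and converges pointwise to $m_\varepsilon$, which is the derivative of the right side. As $\varepsilon\to\infty$, the right side is $\log\varepsilon+o(1)$. The left side differs from $\log\varepsilon$ by at most $\operatorname{tr}M/(n\varepsilon)$. Integrating the derivatives proves (S10).

As $(\varepsilon,1/N)\to0$, we have $m_{\varepsilon,N}\to m$ and $A_{\varepsilon,N}\to A_*$. Below, $o_*(1)$ denotes an error that vanishes in probability, uniformly over designs, when $n\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$.

*Step 3: upper bound.* For $N\ge N_0$, Proposition S1(d) shows that the $n-p-1$ largest eigenvalues of $M$ exceed $w_*(N_0)N_0/2$, with probability tending to one. Hence
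$$\big|A(M)-n^{-1}\log\det(M+\varepsilon I)\big|\le C\varepsilon+o_P(1),$$
with $C$ independent of $N$. By (S10) and Proposition S1(a), the design proportional to $w_N(t_z)$ has
$$\bar F=\Phi+o_*(1).\tag{S11}$$

*Step 4: lower bound.* Let $\pi$ be any design, and put $W=M+\varepsilon I$. Concavity of $\log\det$ gives
$$A(\Sigma_\pi)\le\frac1n\log\det(\Sigma_\pi+\varepsilon I)+o(1)\le\frac1n\log\det W+\frac1n\operatorname{tr}\{W^{-1}(\Sigma_\pi+\varepsilon I)\}-1+o(1).$$
Therefore
$$A(\Sigma_\pi)\le A_*-1+\sum_z\pi_z\frac{z^\top W^{-1}z}n+o_*(1).$$

For $t_z<N$, Proposition S1(c) gives $z^\top W^{-1}z/n=m/\{1+mw_*(t_z)\}+o_*(1)$, uniformly in $z$. By (3) and (S1),
$$\frac{\mathcal D(z)}{d_n}-\tau_1\frac{z^\top W^{-1}z}n=c_*-\tau_2\log w_*(t_z)+o_*(1).$$
For $t_z\ge N$, use $z^\top W^{-1}z/n\le1/\varepsilon$. Once $N^\beta\ge8(\tau_1/\varepsilon+|c_*|)$, the left side is at least $c_*+3t_z^\beta/4$.

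Let $\tilde w=w_*$ on $[0,N)$ and $\tilde w(t)=e^{-t^\beta/(2\tau_2)}$ on $[N,\infty)$. Let $\tilde\pi$ be the design proportional to $\tilde w(t_z)$. By Proposition S1(a) and (S3), $n^{-1}\sum_z\tilde w(t_z)=1+o_*(1)$. Since $\log(2n)-H(\pi)=\sum_z\pi_z\log(n\pi_z)$, we obtain
$$\bar F(\pi)\ge\Phi+\tau_2\,\mathrm{KL}(\pi\,\|\,\tilde\pi)+\frac14\sum_{t_z\ge N}\pi_zt_z^\beta-o_*(1).\tag{S12}$$
Together, (S11) and (S12) prove part 1.

*Step 5: near-minimizers.* For a design as in the theorem, both nonnegative terms in (S12) are $o_*(1)$. By (S1), (S3) and Proposition S1(a), the total variation distance between $\tilde\pi$ and $\pi_{w_*}$ is also $o_*(1)$. Pinsker's inequality shows that the distance between $\pi$ and $\pi_{w_*}$ tends to zero. The bound on the tail term then gives $\mathrm E_\pi\mathcal D/d_n\to b(w_*)$.

Likewise,
$$\sum_z\pi_z\log(n\pi_z)=\sum_z\pi_z\log\tilde w(t_z)+o_*(1)=\int w_*\log w_*+o_*(1).$$
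If $\tau_1>0$, the limit of $A(\Sigma_\pi)$ follows by subtraction. This proves part 2.

Let $\gamma$ be the certificate for $\min(w_N,a)$, where $0<a<w_*(0)$. Part 2 and Corollary S1 give
$$\rho(\pi)\ge\int\gamma w_*-o_P(1)\ge\Lambda(\min(w_N,a))-o_P(1).$$
Letting $a\uparrow w_*(0)$ and $N\to\infty$ proves the bound in part 3. By Proposition S1(b), the designs in (S11) attain it if $N\to\infty$ sufficiently slowly.

Finally, $\Lambda(w_*)>1$, so $\Lambda(w_*)=\rho_{s'}$ for some $s'$. The profile $w_*$ is positive everywhere and so differs from $w_{s'}$. Theorem 2(3) gives $b_{s'}<b(w_*)$. Any $s$ slightly smaller than $s'$ satisfies part 4. ∎
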